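\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\norm}[1]{\|#1\|}

\title{\LARGE \bf Fast Consensus Forces Averaging for Translation-Invariant Agents With Fading Memory, and a Law for Mixing Heterogeneous Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which protocols reach consensus quickly on every time-varying undirected graph, and which protocols designed for different dynamics can share one team. Positions are scalar, protocols are deterministic, continuous and translation invariant, and an isolated agent comes to rest and forgets everything but its position. Time is counted in rounds of joint connectivity, which may be arbitrarily long. First, take identical agents whose protocol also commutes with scaling and reflection and lets a linked pair approach continuously. If even one finite team can change its mean or increase its variance, then $N$ agents need $e^{\Omega(N)}$ rounds in the worst case, whereas linear averaging needs $O(N^2)$. Second, without these additional conditions, the same defect rules out a size-independent number of rounds on expanders. Third, in a class of smooth, Lipschitz, mirror-symmetric agents of any order that sense relative positions, every type with size-independent convergence contains a hidden single integrator driven by a pairwise force law. Given any gain margin, such types keep this convergence when mixed if and only if their force laws are proportional. With a common sector-bounded law, the mixed team tracks a weighted average of time-varying references, with an error bound set by the spectral gap and not by $N$. With nonproportional laws, bounded references can drive a team of two to infinity.
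\end{abstract}

\section{Introduction}

Sensor fusion, distributed optimization and formation control all rely on the ability of a network to follow the average of reference inputs held by its agents \cite{kia}. Linear algorithms do so with a bounded error \cite{spanos}. Signum couplings remove the error for references with bounded derivatives \cite{chen}, and higher-order versions are developed in \cite{redcho,chains}. These designs build in a balance: what one end of a link gains, the other loses.

The balance is less evident when the agents are different physical systems. In \cite{rr}, Rahili and Ren study teams of single-integrator, double-integrator and Euler-Lagrange agents that sense relative positions. They caution that giving each agent the algorithm made for its own dynamics need not produce a working team, and they design their controllers jointly. This raises the question of which separately designed protocols are compatible. Passivity and its relaxations give sufficient conditions \cite{arcak,pm,su}. Converse results are known for a system in feedback with an arbitrary passive environment \cite{khong}. To decide compatibility, however, one needs to know what follows from the sole fact that a protocol works among its own kind.

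Convergence alone says little, because on undirected graphs a very wide range of rules converge \cite{moreau,ht}. The convergence time is more selective. Doubly stochastic linear iterations need $O(N^2)$ rounds of joint connectivity \cite{noot}. The equal-neighbor rule can be exponentially slow \cite{ot09}, although it is polynomial when the degrees stay fixed \cite{ot13}. A similar contrast between general and reversible agreement systems appears in \cite{chazelle}. These lower bounds concern particular linear rules, or updates chosen by an adversary. They leave open whether a well-designed nonlinear or higher-order protocol could give up the average and remain fast.

In this paper, this possibility is excluded for deterministic, continuous, translation-invariant protocols on the line whose memory fades during isolation. No other model of the agents is needed, and communication is allowed. Suppose that the protocol also commutes with scaling and reflection and lets a linked pair approach continuously. Theorem~\ref{thm:exp} shows that it is exponentially slow unless, from rest to rest, every finite team preserves its mean and does not increase its variance. Without these additional conditions, Theorem~\ref{thm:wave} derives the same two laws from convergence on expanders in a number of rounds independent of $N$. For mirror-symmetric heterogeneous teams, it gives a conserved weighted sum. To the best of our knowledge, converses of this generality to the bound of \cite{noot} are new.

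We then settle the compatibility question for a class of smooth, globally Lipschitz, mirror-symmetric agents that sense relative positions. If a type has size-independent convergence, the point at which an agent would stop moves as a single integrator under a pairwise force law. Up to an arbitrarily small gain margin, types can be mixed exactly when these laws are proportional (Theorem~\ref{thm:mix}). Theorem~\ref{thm:dat} gives the consequences for distributed average tracking.

The lower bounds are worst-case statements over switching graphs with rounds of unrestricted length. Protocols with permanent memory, discontinuous laws such as those of \cite{rr}, and general Euler-Lagrange dynamics are not covered.

\section{Notations and Preliminaries}

The vector of ones is $\one$, the Euclidean norm of a stacked vector is $\norm{\cdot}$, convolution is $*$, and $z_+=\max(z,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$. We write $X\asymp Y$ for $cY\le X\le CY$.

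The interaction among $N$ agents is described by bounded measurable weights $a_{ij}(t)=a_{ji}(t)\ge0$. The Laplacian is $L(t)$, its second smallest eigenvalue is $\lambda_2(L(t))$, and $d(t)=\max_i\sum_ja_{ij}(t)$. For $x\in\re^N$ define
\[
\delta(x)=\frac1{N^2}\sum_{i,j}|x_i-x_j|,\qquad U_x(\xi)=\sum_i(x_i-\xi)_+ .
\]
We use $\delta$ to measure disagreement.

A \emph{transfer} keeps the midpoint of two entries of $x$ and multiplies their difference by a factor in $[0,1]$. If it takes $\alpha\le\beta$ to $\alpha+e$ and $\beta-e$, it lowers $U_x(\xi)$ by
\begin{equation}\label{tent}
\min(\xi-\alpha,\ e,\ \beta-\xi)_+ .
\end{equation}

\begin{lemma}[{\cite[Chs.~2 and 4]{moa}}]\label{lem:hlp}
If $x,y\in\re^N$ have equal sums and $U_x\ge U_y$, then finitely many transfers take $x$ to a permutation of $y$.
\end{lemma}

\begin{lemma}[\cite{hlw}]\label{lem:expander}
There are $d_0,c_0>0$ such that, for every $n\ge2$, some unweighted graph on $n$ nodes has degrees at most $d_0$ and $\lambda_2\ge c_0$. Its edges split into at most $2d_0$ matchings.
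\end{lemma}

\section{Problem Statement}

Consider $N$ agents with positions $x_i\in\re$. Agent $i$ has a type $\nu(i)$ from a finite set $\mathcal T$, and agents of one type run the same deterministic protocol. They may have internal variables and exchange messages over the links. Every team starts \emph{at rest}, with its internal variables at their default values. Subsections~\ref{sub:exp} and \ref{sub:wave} hold under either of two conventions: all weights lie in $\{0,1\}$, or $d(t)\le1$. The later subsections use the second.

Time is divided into consecutive intervals called \emph{rounds}. A round is \emph{$\tau$-connected} if the links with $\int a_{ij}\,dt\ge\tau$ over the round form a connected graph. It is a \emph{$(\lambda,D)$-round} if
\[
\lambda_2\Big(\int L\,dt\Big)\ge\lambda,\qquad \int d(t)\,dt\le D .
\]
The lengths of the rounds are arbitrary. A bound on their number therefore plays the role of the usual time bound that is linear in the connectivity window \cite{noot}.

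\begin{definition}\label{def:uniform}
A set of types reaches \emph{uniform consensus} if for all $\lambda,D,M,\varepsilon>0$ there is an $n$ with the following property. Every team of these types, of any size and with initial variance at most $M$, that goes through $n$ consecutive $(\lambda,D)$-rounds has $\delta\le\varepsilon$ at the end of one of them.
\end{definition}

No rate of convergence is prescribed here.

An \emph{encounter} consists of finitely many agents of given types and their weights on a bounded time interval. A \emph{pair encounter} has two agents joined by a link of weight one. A \emph{stage} runs encounters on disjoint groups, leaves the other agents isolated, and ends with a pause without links.

\begin{assumption}\label{as:fade}
Every encounter of $n$ agents has a continuous map $F:\re^n\to\re^n$ with $F(0)=0$ and $F(x+z\one)=F(x)+z\one$, $z\in\re$, such that the following holds. For any team and any finite sequence of stages, as the pauses become infinitely long, the positions at the end of each stage converge to those obtained by applying these maps to the groups in succession.
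\end{assumption}

This is what we mean by fading memory and translation invariance. A \emph{reaction} is an encounter together with an input $s$ and its output $s'=F(s)$. Several reactions run side by side count as one.

\subsection{Protocols That Do Not Average Are Exponentially Slow}\label{sub:exp}

We begin with protocols that have no preferred unit of length or direction.

\begin{assumption}\label{as:scale}
There is one type, and $F(zx)=zF(x)$ for every encounter and every real $z$. The pair encounter of duration $t$ keeps the midpoint and multiplies the difference by $\theta(t)$, where $\theta$ is continuous, $\theta(0)=1$, and $\theta(t)<1$ for some $t$.
\end{assumption}

For anonymous agents, the preservation of the midpoint and the existence of the factor $\theta(t)$ follow from the symmetries. Fix $\tau$ with $0<\theta(\tau)<1$.

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:fade} and \ref{as:scale} hold. Suppose that some reaction changes $\sum_ix_i$ or increases $\sum_ix_i^2$. Then there is $c>0$ such that, for every large $N$, some team of $N$ agents starting in $[-1,1]$ goes through at least $e^{cN}$ consecutive $\tau$-connected rounds and has $\delta\ge1/2$ at the end of each.
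\end{theorem}

\begin{IEEEproof}
We build a round that reproduces the team up to an exponentially small contraction.

\emph{Step 1: A reaction that spreads.}
If $\sum s_i'\ne\sum s_i$, a suitable common translation gives $\sum (s_i')^2>\sum s_i^2$. Hence a reaction with this inequality exists in both cases. After adding its mirror image, we also have $\sum s_i=\sum s_i'=0$. Let it have $n_0$ agents, with all entries of $s$ and $s'$ in $[-B,B]$, $B\ge1$. The function $P=U_{s'}-U_s$ is Lipschitz, vanishes outside $[-B,B]$, and satisfies
\[
b:=\int P=\tfrac12\sum_i\big((s_i')^2-s_i^2\big)>0 .
\]

\emph{Step 2: The team.}
For a large $R$ and an integer $K>R^2$, put
\[
z_k=\tanh(k/R^2),\qquad \sigma_k=(1-z_k^2)/R .
\]
The team $x$ consists of the groups $z_k\one+\sigma_ks$ for $|k|\le K$, of $A$ agents at each of $1$ and $-1$, and of fewer than $2n_0$ agents at $0$ that bring its size to $N$. The integer $A$ is chosen below. The positions sum to zero. For $R>4B$, the inputs and outputs of all groups lie in $(-1,1)$.

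The first stage runs the reaction in every group. It raises $U$ by
\[
G(\xi)=\sum_{|k|\le K}\sigma_kP\Big(\frac{\xi-z_k}{\sigma_k}\Big).
\]
Write $\xi=\tanh w$ and $\zeta_k=Rw-k/R$. Below, the constants in $O(\cdot)$ depend only on the reaction. If $|\xi-z_k|\le B\sigma_k$ or $|\zeta_k|\le3B$, then $1-z^2$ varies by a factor $1+O(1/R)$ as $z$ runs from $z_k$ to $\xi$. The mean value theorem then gives
\begin{equation}\label{local}
\frac{R\sigma_k}{1-\xi^2}=1+O(1/R),\quad \frac{\xi-z_k}{\sigma_k}=\zeta_k+O(1/R).
\end{equation}
Thus only the $O(R)$ indices with $|\zeta_k|\le3B$ contribute, and $G(\xi)=O(1-\xi^2)$. Call $\xi$ \emph{inner} if $|w|\le K/R^2-1$. For an inner $\xi$, all these indices satisfy $|k|\le K$. The numbers $\zeta_k$ have spacing $1/R$, so a Riemann sum gives
\begin{equation}\label{gain}
G(\xi)=(1-\xi^2)\big(b+O(1/R)\big).
\end{equation}

\emph{Step 3: Connectivity.}
Rank the agents by their new positions. Run pair encounters of duration $\tau$ on the ranks $(1,2),(3,4),\dots$, and then on $(2,3),(4,5),\dots$. This preserves the order and makes the round $\tau$-connected. Let $\Lambda$ be the resulting loss in $U$. In each stage, the intervals spanned by the pairs have disjoint interiors, so \eqref{tent} gives $\Lambda(\xi)\le2(1-|\xi|)$.

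Each of these intervals lies in the span of at most four consecutive positions as they were after Step 2. If $\xi$ is inner, then by \eqref{local} the groups with $2B\le|\zeta_k|\le3B$ place at least four agents on each side of $\xi$, within distance $O((1-\xi^2)/R)$. Hence $\Lambda(\xi)=O((1-\xi^2)/R)$. By \eqref{gain}, we can fix $R$, independently of $K$ and $A$, so that $G\ge\Lambda$ at every inner point.

The other points of $[-1,1]$ satisfy
\[
1-|\xi|\le\epsilon:=1-\tanh(K/R^2-1).
\]
Since $G-\Lambda=O(1-|\xi|)$, we can fix $A$, independently of $K$, so that
\begin{equation}\label{defect}
G(\xi)-\Lambda(\xi)\ge-A\min(\epsilon,1-|\xi|)_+\quad\text{for all }\xi .
\end{equation}

\emph{Step 4: Restoration.}
Compare $U_x$ with $U_{(1-\epsilon)x}$. By \eqref{tent}, the agents at $\pm1$ contribute exactly $A\min(\epsilon,1-|\xi|)_+$ to the difference. The other agents have sum zero, so their contribution is nonnegative by convexity. By \eqref{defect}, the positions $x''$ after Step 3 therefore satisfy $U_{x''}\ge U_{(1-\epsilon)x}$. Both vectors have sum zero, and Lemma~\ref{lem:hlp} takes $x''$ to a permutation of $(1-\epsilon)x$ by transfers. This completes the round, which can be repeated by scale invariance.

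As $K\to\infty$, half of the agents concentrate at each of $\pm1$, so $\delta(x)\to1$. During the first $\lfloor1/(4\epsilon)\rfloor$ rounds, $\delta$ stays at least $\frac34\delta(x)$ at the ends of the rounds. Since $\epsilon\le Ce^{-2K/R^2}$ and $N\le CK$, there are at least $e^{cN}$ such rounds for large $N$.

Every factor in $(0,1]$ is a finite product of values of $\theta$, and the factor $0$ is a limit of such products. For fixed $N$, only finitely many transfers are used. By continuity and Assumption~\ref{as:fade}, we can realize them by pair encounters, with finite pauses, accurately enough to keep $\delta\ge1/2$.
\end{IEEEproof}

\begin{corollary}\label{cor:laplace}
On unweighted graphs, let an agent with $k$ neighbors at relative positions $y_1,\dots,y_k$ move with velocity $\Phi_k(y_1,\dots,y_k)$. Suppose that each $\Phi_k$ is symmetric and Lipschitz, that $\Phi_k(zy)=z\Phi_k(y)$ for real $z$, that $\Phi_0=0$, and that $\Phi_1(1)>0$. Then the conclusion of Theorem~\ref{thm:exp} holds unless the rule is the linear Laplacian rule $\Phi_k(y)=\Phi_1(1)\sum_ly_l$.
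\end{corollary}

\begin{IEEEproof}
Both assumptions hold, with $\theta(t)=e^{-2\Phi_1(1)t}$. On a star, the initial derivative of $\sum_ix_i$ is $\Phi_k(y)-\Phi_1(1)\sum_ly_l$. If it is nonzero, a short encounter changes the sum.
\end{IEEEproof}

\subsection{Uniform Consensus Forces a Conserved Average}\label{sub:wave}

We now drop Assumption~\ref{as:scale} and allow several types. The proof uses the fact that convolution with a slowly decaying profile can make a signed function with positive integral positive everywhere. We take this idea from the work of Pomatto, Strack and Tamuz on stochastic dominance \cite{pst}.

\begin{theorem}\label{thm:wave}
Let Assumption~\ref{as:fade} hold, and suppose that either
\begin{itemize}
\item[(a)] there is one type, and some reaction changes $\sum_ix_i$ or increases $\sum_ix_i^2$; or
\item[(b)] all encounter maps are odd, and there is no nonzero vector of weights $m_\nu\ge0$ such that every reaction preserves $\sum_im_{\nu(i)}x_i$.
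\end{itemize}
Then consensus is not uniform. That is, there are $\lambda,D,M,\varepsilon>0$ such that, for every $n$, some team with initial variance at most $M$ has $\delta>\varepsilon$ after each of $n$ consecutive $(\lambda,D)$-rounds. If the encounter maps are locally Lipschitz, a team of at most $e^{Cn}$ agents suffices.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Two cases.}
The \emph{drift} of a reaction is the vector with entries $\sum_{\nu(i)=\nu}(s_i'-s_i)$, $\nu\in\mathcal T$. Under (b), the drifts are closed under addition and negation. By Gordan's alternative, their span contains a strictly positive vector. Approximating its coefficients by rationals and clearing denominators gives a reaction with strictly positive drift. Under (a), a reaction that changes the sum has positive drift, after reflecting the line if necessary. We call this the \emph{traveling case}.

Otherwise there is one type, all reactions preserve the sum, and one increases $\sum x_i^2$. If none decreases $\sum x_i^2$, two agents never approach each other under repeated pair encounters, and we are done. So we may assume that a decreasing reaction also exists. We call this the \emph{standing case}.

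Let $h=1/H$ for a large integer $H$. Make a list of reactions, indexed by $k$, with weights $w_k$. The one or two reactions just found have weight $1$. For every ordered pair of types and every $y\in h\mathbb Z\cap(0,2]$, the pair encounter of duration one with input $(0,y)$ has weight $\vartheta h$, where $\vartheta>0$ is a small constant.

Round all inputs and outputs to points $s_{ki},s_{ki}'$ of $h\mathbb Z$, with errors $O(h)$. In the standing case, round so that each reaction still preserves the sum. By continuity, all these points lie in a fixed interval $[-B,B]$. No constant below depends on $h$.

\emph{Step 2: A profile that reproduces itself.}
Let $\rho(x)=e^{-|x|/R}$. If $P$ vanishes outside $[-B,B]$, then
\begin{equation}\label{conv}
\Big|P*\rho-\rho\int P\Big|\le(e^{B/R}-1)\,\rho\int|P| .
\end{equation}
Suppose that reaction $k$, translated by $z$, is run at rate $\omega_k(z)$. Agents of type $\nu$ then enter reactions at $x$ at the rate
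\[
\In_\nu(x)=\sum_k\ \sum_{i\text{ of type }\nu}\omega_k(x-s_{ki}).
\]
Define $\Out_\nu$ likewise with $s'_{ki}$. We find rates $\omega_k\asymp w_k\rho$, densities $n_\nu\asymp\rho$ and a speed $v\in[0,1]$ such that
\begin{equation}\label{wave}
n_\nu\ge\In_\nu,\qquad n_\nu-\In_\nu+\Out_\nu=n_\nu(\cdot-v).
\end{equation}

In the traveling case, let
\[
P_\nu=\sum_kw_k\sum_{i\text{ of type }\nu}\big(1_{[s_{ki},\infty)}-1_{[s'_{ki},\infty)}\big).
\]
For small $\vartheta$ and $h$, we have $\int P_\nu\ge c$ and $\int|P_\nu|\le C$. By \eqref{conv}, we can fix $R$ so that $P_\nu*\rho\asymp\rho$. Put
\[
\omega=v^{-1}1_{[0,v]}*\rho,\quad \omega_k=w_k\omega,\quad n_\nu=v^{-1}P_\nu*\rho .
\]
Then $\In_\nu-\Out_\nu=(P_\nu*\omega)'=n_\nu-n_\nu(\cdot-v)$. Also $\In_\nu\le C\rho$ uniformly in $v\le1$, so \eqref{wave} holds for a small fixed $v$. We take $1/v$ to be an integer and $H$ to be a multiple of it.

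In the standing case, let $P^-$ be $U_{s'}-U_s$ for the rounded decreasing reaction. Let $P^+$ be the weighted sum of the same functions for all the other listed reactions. Both vanish outside $[-B,B]$. For small $\vartheta$ and $h$, we have $\int P^+\ge c$ and $\int P^-\le-c$. By \eqref{conv}, we can fix $R$ so that
\[
\omega^+=-P^-*\rho\asymp\rho,\qquad \omega^-=P^+*\rho\asymp\rho .
\]
Run the decreasing reaction at rate $\omega^-$ and the others at rates $w_k\omega^+$. Since convolution commutes,
\[
\Out-\In=(P^+*\omega^++P^-*\omega^-)''=0 .
\]
Thus \eqref{wave} holds with $v=0$ and density $\In$.

\emph{Step 3: A finite team.}
Let $\ell=\lceil R\log H\rceil$, so that $\rho(\ell)\asymp h$, and let $X=h\mathbb Z\cap[-\ell,\ell)$. For each $x\in X$ and each type $\nu$, create a \emph{class} of $\lceil H^3n_\nu(x)\rceil$ slots at $x$, and put one agent of that type in each slot. Then $N\asymp H^4$, and the variance is bounded.

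A round begins with at most $2d_0$ stages of pair encounters of duration one, which trace the graph of Lemma~\ref{lem:expander} inside every class. These do not move coincident agents. The last stage runs $\lfloor H^3\omega_k(z)\rfloor$ copies of reaction $k$ for each $z\in h\mathbb Z$ such that all its translated inputs lie in $X$. By \eqref{wave}, the groups can be chosen disjoint. Clearly $\int d\,dt\le D$ for a constant $D$.

Give the participants their rounded outputs as nominal positions, and then subtract $v$ from all nominal positions. Consider a site farther than $2B+2$ from the ends of $X$. By \eqref{wave}, its number of agents of each type differs from its number of slots by $O(H)$, because the list has $O(H)$ reactions. There are $O(H\log H)$ such sites. The remaining sites hold $O(hN)$ agents and slots. Hence the agents can be reassigned to slots of their own type so that all but $O(hN)$ receive a slot at their nominal position. Repeat the round with this assignment. All rounds have the same graph up to relabeling.

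\emph{Step 4: The spectral gap.}
For $p\in\re^N$, let $\mathcal E=p^T(\int L\,dt)p$, and let $\bar p$ be obtained by averaging $p$ over each class. The graphs inside the classes give $\norm{p-\bar p}^2\le\mathcal E/c_0$. The listed pair reactions use disjoint links. So the sum of $(\bar p_i-\bar p_j)^2$ over these links is at most $3\mathcal E+3\norm{p-\bar p}^2\le C\mathcal E$.

Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $\bar p$ over the $|\mathcal T|H$ classes in $[j,j+1)$, each class counted once. Each of these classes is joined to each class in $[j+1,j+2)$ by at least $cH^2\rho(j)$ of those links. Therefore
\begin{equation}\label{cells}
H^4\sum_{j=-\ell}^{\ell-2}\rho(j)\big[\sigma_j^2+\sigma_{j+1}^2+(\mu_{j+1}-\mu_j)^2\big]\le C\mathcal E .
\end{equation}
For $j>0$,
\[
\sqrt{\rho(j)}\,|\mu_j-\mu_0|\le\sum_{k=0}^{j-1}e^{-\frac{j-k}{2R}}\sqrt{\rho(k)}\,|\mu_{k+1}-\mu_k|,
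\]
and a similar bound holds for $j<0$. Young's convolution inequality and \eqref{cells} now give
\[
\norm{\bar p-\mu_0\one}^2\le CH^4\sum_j\rho(j)\big[\sigma_j^2+(\mu_j-\mu_0)^2\big]\le C\mathcal E .
\]
Hence $\norm{p-\mu_0\one}^2\le C\mathcal E$, and the gap is at least a constant $\lambda>0$.

\emph{Step 5: Persistence.}
Apply the true encounter maps along this schedule. Call an agent \emph{lost} once it has received a wrong slot or has shared an encounter with a lost agent. The groups have bounded size, and a round has boundedly many stages. So at most $C^nhN$ agents are lost in $n$ rounds.

After round $j\le n$, every other agent is close to the position of its slot plus $jv$. For fixed $n$, the largest error tends to zero with $h$, because finitely many maps are used, each near a fixed compact set of inputs up to translation. If the maps are locally Lipschitz, the error is at most $C^nh$ as long as this is below one.

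A fixed fraction of the slots lies in $[0,1)$, and another in $[2,3)$. Hence $\delta$ exceeds a fixed $2\varepsilon$ for $n$ rounds when $h$ is small. In the Lipschitz case, $H\le e^{Cn}$ suffices. Sufficiently long pauses give $\delta>\varepsilon$ for the actual positions.
\end{IEEEproof}

\subsection{Mixing Physical Agents That Use Neighbors' Positions}\label{sub:mix}

From now on, $d(t)\le1$. Agent $i$, of type $\nu$, has a $C^1$ reference input $r_i$ and the closed-loop dynamics
\begin{equation}\label{agent}
\begin{gathered}
\dot x_i=\dot r_i+g_\nu(\eta_i,u_i),\qquad \dot\eta_i=f_\nu(\eta_i,u_i),\\
u_i=\sum_ja_{ij}\psi_\nu(y_{ij}),\qquad y_{ij}=\kappa(x_j-x_i),
\end{gathered}
\end{equation}
with $x_i(0)=r_i(0)$ and $\eta_i(0)=0$. The vector $\eta_i$ collects velocity errors and controller states. Its dimension depends on the type and may be zero. The vector $\psi_\nu(y)$ lists the functions of a relative position that the controller uses. The sensor gain $\kappa\in(0,1)$ provides a gain margin, which can be arbitrarily small. Consensus refers to constant references. We omit the type from the notation when it is fixed.

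\begin{assumption}\label{as:agent}
Each type has the following properties.
\begin{itemize}
\item[(i)] The maps $f,g,\psi$ are globally Lipschitz and vanish at the origin, and $f,g$ are $C^1$.
\item[(ii)] The origin of $\dot\eta=f(\eta,0)$ is globally exponentially stable.
\item[(iii)] For some orthogonal matrices $S,S'$, we have $\psi(-y)=S'\psi(y)$, $f(S\eta,S'u)=Sf(\eta,u)$ and $g(S\eta,S'u)=-g(\eta,u)$.
\item[(iv)] $|\psi|\le C(1+|\phi|)$, with $\phi$ defined in \eqref{force}.
\end{itemize}
\end{assumption}

With all derivatives taken at the origin, where $f_\eta$ is Hurwitz by (ii), the \emph{force law} of the type is
\begin{equation}\label{force}
\phi(y)=\Gamma\psi(y),\qquad \Gamma=g_u-g_\eta f_\eta^{-1}f_u .
\end{equation}
Differentiating (iii) gives $\Gamma S'=-\Gamma$, so $\phi$ is odd. Condition (iv) holds, for example, if $\psi$ is bounded, or if $\psi$ is scalar and $\Gamma\ne0$.

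Let $J(\eta)=\int_0^\infty g(\eta(t),0)\,dt$ along the unforced solution from $\eta$. Then
\[
q_i=x_i+J(\eta_i)
\]
is the \emph{stopping point}, where agent $i$ would come to rest if its links were cut and its reference were frozen.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:agent}, $|J(\eta)|\le C|\eta|$ and, for some $\gamma>0$,
\begin{equation}\label{iss}
|\eta(t)|\le Ce^{-\gamma(t-t_0)}|\eta(t_0)|+C\!\int_{t_0}^t\!e^{-\gamma(t-s)}|u|\,ds .
\end{equation}
For constant references, Assumption~\ref{as:fade} holds with odd, locally Lipschitz maps. Moreover, for an agent started at rest with a constant reference,
\begin{equation}\label{small}
q(T)-q(0)=\Gamma\int_0^Tu\,dt+o(1)\int_0^T|u|\,dt
\end{equation}
as $\sup|u|\to0$.
\end{lemma}

\begin{IEEEproof}
By \cite[Thm.~4.14]{khalil}, there is a function $V\asymp|\eta|^2$ with $|\nabla V|\le C|\eta|$ and $\nabla V\cdot f(\eta,0)\le-c|\eta|^2$. The comparison lemma applied to $\sqrt V$ gives \eqref{iss}, and the bound on $J$ follows.

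Unforced solutions from a compact set enter, in a common finite time, a neighborhood of the origin where the flow contracts in a quadratic norm. Hence $J$ is locally Lipschitz. The map $F$ of an encounter on $[0,T]$ is $x(0)\mapsto q(T)$. It is locally Lipschitz, and it is odd by (iii). During a pause, $(x_i,\eta_i)\to(q_i,0)$ uniformly on compact sets. Induction over the stages gives Assumption~\ref{as:fade}.

For \eqref{small}, extend $u$ by zero. The left side equals $\int_0^\infty g\,dt$, and
\[
g=\Gamma u+g_\eta f_\eta^{-1}f+o(|\eta|+|u|).
\]
Now use $\int_0^\infty f\,dt=0$ and \eqref{iss}.
\end{IEEEproof}

An \emph{environment} on $[0,T]$ is a finite list of measurable weights $a_l(t)\ge0$ with $\sum_la_l\le1$ and of continuous signals $y_l(t)$. Its \emph{run} is the motion $(x,\eta)$ of one agent with $r\equiv0$, started at rest and driven by $u=\sum_la_l\psi(y_l)$. The following conditions involve a single agent only.
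\begin{itemize}
\item[(F)] Every run satisfies $\dot q=\sum_la_l\phi(y_l)$.
\item[(P)] $y\phi(y)>0$ for $y\ne0$.
\item[(D)] Every run satisfies
\[
\int_0^T\sum_la_l\Big(\frac{y_l}2-J(\eta)\Big)\phi(y_l)\,dt\ge0 .
\]
\end{itemize}
Call a type \emph{scalable} if, on its own, it reaches uniform consensus for every $\kappa\in(0,1)$.

\begin{theorem}\label{thm:mix}
Let Assumption~\ref{as:agent} hold.
\begin{itemize}
\item[(a)] A type is scalable if and only if it satisfies (F), (P) and (D).
\item[(b)] Let every type be scalable and let $\kappa\in(0,1)$. Mixed teams reach uniform consensus if and only if there are $m_\nu>0$ and a function $\phi$ such that
\begin{equation}\label{third}
m_\nu\phi_\nu=\phi\quad\text{for all }\nu\in\mathcal T .
\end{equation}
\end{itemize}
Under the hypotheses of (b) and \eqref{third}, write $m_i=m_{\nu(i)}$. With constant references and an infinite sequence of $(\lambda,D)$-rounds, every $x_i$ converges to
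\begin{equation}\label{rbar}
\bar r=\sum_im_ir_i\Big/\sum_im_i .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take a scalable type and fix $\kappa\in(0,1)$. The links can be cut at any time. So Theorem~\ref{thm:wave}(a) shows that every team of this type with constant references satisfies
\begin{equation}\label{laws}
\sum_iq_i(t)=\sum_iq_i(0),\qquad \sum_iq_i(t)^2\le\sum_iq_i(0)^2 .
\end{equation}

\emph{Necessity of (F).}
Fix an environment and its run $(x,\eta)$. Approximate each $x(t)+y_l(t)/\kappa$ uniformly by a step function $z_l(t)$. Place a central agent at $0$. For each $l$ and each step of $z_l$, place $n$ further agents at the value of that step. Link them to the central agent during that step only, with weights $a_l(t)/n$.

By Gronwall's inequality in the maximum norm, all states are bounded on $[0,T]$, independently of $n$. The outer agents thus receive inputs of size $O(1/n)$ and move by $O(1/n)$. As $n\to\infty$, the central agent converges to the solution $(\hat x,\hat\eta)$ with neighbors at the points $z_l(t)$. Apply \eqref{small} to the outer agents and add. The first law in \eqref{laws} and the oddness of $\phi$ give
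\[
\hat x(T)+J(\hat\eta(T))=\int_0^T\sum_la_l\,\phi\big(\kappa(z_l-\hat x)\big)\,dt .
\]
As the step functions are refined, $(\hat x,\hat\eta)\to(x,\eta)$ uniformly, again by Gronwall's inequality. Since $T$ is arbitrary, (F) follows.

\emph{Necessity of (P).}
Suppose that $\phi(y_0)\le0$ for some $y_0>0$. Join two agents at distance $y_0/\kappa$ by a small constant weight $a$. Intervals of length $1/a$ are $(2,1)$-rounds. By (F), the difference $z=q_2-q_1$ satisfies $\dot z=-2a\phi(\kappa(x_2-x_1))$. By \eqref{iss},
\[
|z-(x_2-x_1)|\le Ca\sup_{[0,t]}|x_2-x_1| .
\]
Let $a\to0$. In the time $at$, and over any fixed number of rounds, $x_2-x_1$ converges uniformly to the solution of $z'=-2\phi(\kappa z)$ from $y_0/\kappa$. That solution never falls below $y_0/\kappa$. This contradicts uniform consensus.

\emph{Necessity of (D).}
By (F) and the oddness of $\phi$, a team of one type satisfies
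\begin{equation}\label{energyid}
\frac{d}{dt}\,\frac12\sum_iq_i^2=-\sum_{i,j}a_{ij}\Big(\frac{y_{ij}}{2\kappa}-J(\eta_i)\Big)\phi(y_{ij}).
\end{equation}
Fix an environment and its run $(x,\eta)$. We build a team in which nearly every agent performs this run or its mirror image. Let $1/h$ be an integer, and place two agents $(+,z)$ and $(-,z)$ at each $z\in h\mathbb Z\cap[0,1/h]$. Their nominal states are $(z+x,\eta)$ and $(z-x,S\eta)$. Let $b_l(t)$ be $2x(t)+y_l(t)/\kappa$, rounded down to $h\mathbb Z$. For each $l$, link $(+,z)$ to $(-,z+b_l(t))$ with weight $a_l(t)$ whenever both exist. All degrees are at most one.

Along such a link, the two agents nominally sense $y_l+O(h)$ and $-y_l+O(h)$. By Assumption~\ref{as:agent}(iii), the nominal states solve \eqref{agent} up to input errors $O(h)$, except for a fraction $O(h)$ of the agents near the ends, where the errors are $O(1)$. The right side of \eqref{agent} is Lipschitz in the Euclidean norm, with a constant independent of $N$. So the mean-square deviation from the nominal states is $O(h)$ on $[0,T]$.

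The summand of \eqref{energyid} is $a_{ij}$ times a continuous function of $(y_{ij},\eta_i)$ with quadratic growth. This function is unchanged by the mirror symmetry, and its nominal arguments are bounded. For every $\epsilon>0$, it therefore differs from its nominal value by at most $\epsilon$ plus $C_\epsilon$ times the squared deviation. Integrate \eqref{energyid}, divide by $N$, and let $h\to0$. The second law in \eqref{laws} gives
\[
\int_0^T\sum_la_l\Big(\frac{y_l}{2\kappa}-J(\eta)\Big)\phi(y_l)\,dt\ge0 .
\]
The run does not depend on $\kappa$. Letting $\kappa\to1$ proves (D).

\emph{Necessity of \eqref{third}.}
If mixed teams reach uniform consensus, Theorem~\ref{thm:wave}(b) gives nonnegative weights, not all zero, for which $\sum_im_iq_i$ is constant. For a linked pair of types $\nu$ and $\nu'$, condition (F) at $t=0$ gives $m_\nu\phi_\nu(y)=m_{\nu'}\phi_{\nu'}(y)$ for every $y$. By (P), all the weights are positive.

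\emph{Sufficiency.}
Let all types satisfy (F), (P), (D) and \eqref{third}. This includes the case of a single type. For later use, we first allow time-varying references. The neighbors of each agent form an environment, so (F) gives
\[
m_i\dot q_i=m_i\dot r_i+\sum_ja_{ij}\phi(y_{ij}).
\]
Hence the weighted mean of the $q_i$ equals $\bar r$ at all times. Define
\[
W=\frac12\sum_im_i(q_i-\bar r)^2,\quad E(T)=\int_0^T\sum_{i,j}a_{ij}y_{ij}\phi(y_{ij})\,dt .
\]
Differentiate $W$ as in \eqref{energyid}, and apply (D) to each agent. With $\beta=(1/\kappa-1)/2>0$, we obtain
\begin{equation}\label{energy}
W(T)+\beta E(T)\le W(0)+\int_0^T\sum_im_i(q_i-\bar r)\dot r_i\,dt .
\end{equation}

Now let the references be constant, with variance at most $M$, and let the rounds be $(\lambda,D)$-rounds. Constants may depend on $\kappa,\lambda,D,M$. By \eqref{energy}, $W$ and $E$ are at most $CN$. Since $\phi^2\le Cy\phi$, Assumption~\ref{as:agent}(iv) gives $\norm u^2\le C(N+\dot E)$. Then \eqref{iss} gives $\norm\eta^2\le CN$, and thus $\norm{x-\bar r\one}^2\le CN$ at all times.

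Let $E_k$ be the increment of $E$ in round $k$. With integrals over that round, put
\[
A_k=\frac1N\int\sum_{i,j}a_{ij}|y_{ij}|\,dt,\qquad V_k=\frac1N\int\sum_i|\dot x_i|\,dt .
\]
By (P), for each $\epsilon>0$ we have $|y|\le\epsilon+\epsilon y^2+C_\epsilon y\phi(y)$. Also $\sum_{i,j}a_{ij}y_{ij}^2\le4d(t)\norm{x-\bar r\one}^2$. These bounds and \eqref{iss} yield
\begin{equation}\label{activity}
A_k\le C\epsilon+C_\epsilon E_k/N,\qquad \sum_{k\le n}V_k\le C\sum_{k\le n}A_k .
\end{equation}

Let $\bar a_{ij}$ be the integrated weights of round $k$. The gap condition says that the weight leaving any set $I$ of agents is at least $\lambda|I|(N-|I|)/N$. Apply this to $I=\{i:x_i>\xi\}$ and integrate over $\xi$. At any time in the round, this gives
\begin{equation}\label{coarea}
\lambda\delta(x)\le\frac1N\sum_{i,j}\bar a_{ij}|x_i-x_j|\le A_k/\kappa+2DV_k .
\end{equation}
By \eqref{activity}, the mean of $\delta$ over the ends of the first $n$ rounds is at most $C\epsilon+C_\epsilon/n$. This proves uniform consensus.

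Finally, fix a team. Since $E_k\to0$, \eqref{activity} gives $A_k\to0$. Each round lasts at least $\lambda/2$, so \eqref{iss} gives $\eta\to0$ and $V_k\to0$. By \eqref{coarea}, $\delta\to0$. Since the weighted mean of $q$ is $\bar r$, every $x_i$ tends to $\bar r$.
\end{IEEEproof}

\begin{remark}
Condition \eqref{third} is the law of action and reaction, with $m_\nu$ in the role of a mass. It is not assumed anywhere in \eqref{agent}. Once each type is scalable, their orders and internal dynamics matter for compatibility only through \eqref{force}. The mixed team computes the unweighted average exactly when the force laws coincide. If they are not proportional, Theorem~\ref{thm:wave} shows that agreement on expanders can take $\Omega(\log N)$ rounds.
\end{remark}

\begin{remark}
For $\psi(y)=\phi(y)=y$, conditions (F) and (D) imply $\int_0^T(xu+u^2/2)\,dt\ge0$. This is input-feedforward passivity at the threshold that Proskurnikov and Mazo \cite{pm} obtain, as a sufficient condition, for unit degree. Inequality \eqref{energy} is a summation of storage functions in the manner of \cite{arcak,pm}.
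\end{remark}

\subsection{Convergence Time and Distributed Average Tracking}

The last theorem gives explicit bounds for compatible types. It also shows that incompatible types fail on the smallest fixed graph once the references move.

\begin{theorem}\label{thm:dat}
Let Assumption~\ref{as:agent} hold, let every type be scalable, and let $\kappa\in(0,1)$. In (a) and (b), assume \eqref{third} and $y\phi(y)\ge cy^2$.
\begin{itemize}
\item[(a)] For constant references in $[-1,1]$ and consecutive $\tau$-connected rounds starting at times $t_k$, we have $\sum_k\delta(x(t_k))^2\le CN^2$.
\item[(b)] If $\lambda_2(L(t))\ge\lambda>0$ for all $t$, then for all $C^1$ references and all $T$,
\begin{align*}
\int_0^T\norm{x-\bar r\one}^2dt\le{}&\frac C\lambda\norm{r(0)-\bar r(0)\one}^2\\
&+\frac C{\lambda^2}\int_0^T\norm{\dot r}^2dt .
\end{align*}
\item[(c)] If two force laws are not proportional, join one agent of each of these types by a fixed unit link. There are references with bounded values, velocities and accelerations for which both positions tend to infinity.
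\end{itemize}
The constants $C$ depend only on the types, on $\kappa$ and, in (a), on $\tau$.
\end{theorem}

\begin{IEEEproof}
In (a) and (b), the sector bound and \eqref{iss} give
\begin{equation}\label{sector}
\int_0^T\big(x^TLx+q^TLq+\norm u^2+\norm\eta^2\big)dt\le CE(T).
\end{equation}

(a) We adapt the sorted-gap argument of \cite{noot}, using test functions in place of the maximum principle. Let $Z=x^TLx+q^TLq$. By \eqref{energy} and \eqref{sector}, $\int_0^T Z\,dt\le CN$ for all $T$. Sort the $q_i$ at the start of a round, and let $(\alpha_l,\alpha_l+h_l)$ be the nonempty gaps between consecutive values. Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\chi\ge1$ on $[1/3,2/3]$, and put
\[
\chi_l(z)=h_l^2\,\chi\Big(\frac{z-\alpha_l}{h_l}\Big),\qquad B_l=\sum_im_i\chi_l(q_i).
\]
Each $B_l$ starts at zero. Since the gaps are disjoint, $\sum_l|\chi_l'(z)-\chi_l'(z')|\le C|z-z'|$. Hence (F) gives $\sum_l|\dot B_l|\le CZ$. It follows that the sum of $h_l^2$, over the gaps whose middle third is entered during the round, is at most $C\int Z\,dt$.

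Assign each remaining gap to a link that crosses it and has integrated weight at least $\tau$. Throughout the round, $|q_i-q_j|$ on this link is at least a third of the total length of its assigned gaps. So these gaps obey the same bound. Therefore
\[
(\max_iq_i-\min_iq_i)^2\le N\sum_lh_l^2\le CN\int Z\,dt
\]
at the start of the round, with the integral taken over the round. Rounds last at least $\tau$, so \eqref{iss} and \eqref{sector} also give $\sum_k\norm{\eta(t_k)}^2\le CN$. Summing over the rounds proves (a).

(b) Let $\bar x$ be the unweighted mean of $x$. Since $\bar r$ is the weighted mean of $q$,
\[
\norm{q-\bar r\one}+\norm{x-\bar r\one}\le C\big(\norm{x-\bar x\one}+\norm\eta\big).
\]
By \eqref{sector} and $\lambda\le2$, the integral of the square of the left side is at most $CE(T)/\lambda$. The Cauchy-Schwarz and Young inequalities in \eqref{energy} then give
\[
E(T)\le CW(0)+\frac C\lambda\int_0^T\norm{\dot r}^2dt ,
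\]
and (b) follows.

(c) Let the force laws be $\phi_1,\phi_2$, and put $\Phi=(\phi_1,-\phi_2)$. Choose $y_1,y_2$ such that $\Phi(y_1)$ and $\Phi(y_2)$ are linearly independent. Take a smooth periodic signal $y(t)$ that dwells at each of $\pm y_1,\pm y_2$. Since $\Phi$ is odd, lengthening the four dwell times can add any vector to the integral of $\Phi(y)$ over a period. Make this integral $(1,1)$, and call the period $T_0$.

Let $e_1$ and $e_2$ be the positions in the runs of the two types under the unit-weight environments $y$ and $-y$. Their internal states are bounded by \eqref{iss}. By (F), both $e_1-t/T_0$ and $e_2-t/T_0$ are bounded. Set
\[
r_1=0,\qquad r_2=y/\kappa+e_1-e_2 .
\]
Then $r_2$ is bounded, and $\dot r_2$ is bounded and Lipschitz. The functions $x_i=r_i+e_i$ satisfy $\kappa(x_2-x_1)=y$. They therefore solve \eqref{agent}, and both tend to infinity.
\end{IEEEproof}

\section{Examples and Discussion}

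\emph{Rules without internal states.}
Suppose that each agent moves with velocity equal to the mean, the median or the midrange of its neighbors' relative positions. Each of these rules has $\Phi_1(1)=\Phi_2(1,1)=1$, so it is exponentially slow by Corollary~\ref{cor:laplace}. For the mean, this is a continuous-time counterpart of the example in \cite{ot09}. The Laplacian rule needs $O(N^2)$ rounds for any fixed accuracy, by Theorem~\ref{thm:dat}(a) and a rescaling of time. Within the class of Corollary~\ref{cor:laplace}, there is thus nothing between quadratic and exponential.

\emph{Single and double integrators.}
Let $\phi$ be odd and Lipschitz and satisfy (P), and let $u_i=\sum_ja_{ij}\phi(y_{ij})$. The single integrator $\dot x_i=\dot r_i+u_i$ has $J=0$ and is scalable. Now consider the damped point mass used in the simulation of \cite{rr}, with $\mu,b>0$, under the control
\[
\mu\ddot x_i+b\dot x_i=\mu\ddot r_i+b\dot r_i+u_i .
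\]
With $\eta=\dot x-\dot r$, we have $\mu\dot\eta=-b\eta+u$ and $J=\mu\eta/b$. Condition (F) holds with force law $\phi/b$. Let $k=\sup_{y\ne0}\phi(y)/y$. Every run satisfies
\[
\int_0^T\eta u\,dt\le\frac1b\int_0^Tu^2dt\le\frac kb\int_0^T\sum_la_ly_l\phi(y_l)\,dt ,
\]
so (D) holds if $b^2\ge2\mu k$. Conversely, a constant unit-weight environment $y$ gives $\eta\to\phi(y)/b$, and (D) then requires $b^2\ge2\mu\phi(y)/y$. This type is therefore scalable exactly when $b^2\ge2\mu k$. It can then be mixed with the single integrators, and it enters \eqref{rbar} with weight $b$.

\emph{Incompatible designs.}
Single integrators with force laws $y$ and $y+\tanh y$ are each scalable, and each kind satisfies the tracking bound of Theorem~\ref{thm:dat}(b) on its own. By Theorem~\ref{thm:dat}(c), bounded references can drive a pair with one agent of each kind to infinity. The caution expressed in \cite{rr} thus applies even to agents of the same order. Where a nonlinearity is placed also matters. The law $\dot x_i=\sum_ja_{ij}\tanh y_{ij}$ is scalable, whereas $\dot x_i=\tanh(\sum_ja_{ij}y_{ij})$ violates (F).

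\emph{The role of the assumptions.}
Translation invariance cannot be omitted. Running the Laplacian rule on the variables $x_i^3$ commutes with scaling and reflection and needs $O(N^2)$ rounds, but it computes a power mean. Fading memory cannot be omitted either. Agents that keep identifiers and forward everything they have heard can agree on any function of the initial positions after $N-1$ connected rounds.

\section{Conclusions}

For continuous, translation-invariant scalar protocols with fading memory, fast consensus on all switching undirected graphs was shown to require averaging. Under scale and mirror symmetry, a single reaction that changes the mean or increases the variance leads to an exponential number of rounds. Without these symmetries, it rules out size-independent convergence on expanders. For the sensing agents of Assumption~\ref{as:agent}, this led to an exact test: scalable types can be mixed, with any gain margin, if and only if their force laws are proportional. Coupled vector positions, discontinuous laws, and lower bounds in which the graph is connected at every instant remain to be studied.

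\begin{thebibliography}{99}

\bibitem{kia}
S.~S. Kia, B.~Van~Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and S.~Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol.~39, no.~3, 2019.

\bibitem{spanos}
D.~P. Spanos, R.~Olfati-Saber, and R.~M. Murray, ``Dynamic consensus on mobile networks,'' in \emph{IFAC World Congress}, 2005.

\bibitem{chen}
F.~Chen, Y.~Cao, and W.~Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~12, 2012.

\bibitem{redcho}
R.~Aldana-L\'opez, R.~Arag\"u\'es, and C.~Sag\"u\'es, ``REDCHO: Robust exact dynamic consensus of high order,'' \emph{Automatica}, vol.~141, 2022.

\bibitem{chains}
R.~Aldana-L\'opez, ``Abstract homogeneous chains: A Lyapunov framework for high-order sliding modes in multi-agent systems,'' arXiv:2609.12250, 2026.

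\bibitem{rr}
S.~Rahili and W.~Ren, ``Heterogeneous distributed average tracking,'' arXiv:1612.00936, 2016.

\bibitem{arcak}
M.~Arcak, ``Passivity as a design tool for group coordination,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, 2007.

\bibitem{pm}
A.~V. Proskurnikov and M.~Mazo~Jr., ``Simple synchronization protocols for heterogeneous networks: Beyond passivity (extended version),'' arXiv:1703.02937, 2017.

\bibitem{su}
Y.~Su, S.~Z. Khong, and L.~Su, ``Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach,'' arXiv:2603.14516, 2026.

\bibitem{khong}
S.~Z. Khong and A.~van~der~Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148, 2018.

\bibitem{moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, 2005.

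\bibitem{ht}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013.

\bibitem{noot}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, 2009.

\bibitem{ot09}
A.~Olshevsky and J.~N. Tsitsiklis, ``Convergence speed in distributed consensus and averaging,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~1, 2009.

\bibitem{ot13}
A.~Olshevsky and J.~N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~10, 2013.

\bibitem{chazelle}
B.~Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, no.~4, 2011.

\bibitem{moa}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

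\bibitem{hlw}
S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, no.~4, 2006.

\bibitem{pst}
L.~Pomatto, P.~Strack, and O.~Tamuz, ``Stochastic dominance under independent noise,'' \emph{J. Political Economy}, vol.~128, no.~5, 2020.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}
\end{document}
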